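\documentclass[draftclsnofoot,12pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}

\begin{document}
\title{Convergence of Knowledge-aided Federated Learning: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Chen, Yi, Liu, and Nallanathan on knowledge-aided federated learning (KFL) bounds the optimality gap after $T$ rounds for general non-convex losses. We first show that this theorem is false as stated, even when every device is scheduled in every round. Its proof uses an upper bound on the gradient norm at a step that requires a lower bound. We then give a short proof of the same inequality, with the same constants and learning rates, under a gradient dominance condition that is weaker than what this step requires. The proof has two parts. After a change of variables, one identity absorbs the drift of the local iterates. Next, the two terms of the bound that involve the data volumes have a nonnegative sum, so the knowledge aggregation error never has to be estimated. The resulting bound is sharper and needs no bound on the gradients of the empirical losses. Without the added condition, the same proof gives the inequality with an explicit correction term, as well as a stationarity guarantee. Finally, we show that for small learning rates and knowledge weight, the added condition at the initial models is necessary up to a factor of two.
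\end{abstract}

\section{Introduction}
Federated learning (FL) over wireless links is constrained by the size of the exchanged models and by the variety of architectures on the devices. The knowledge-aided FL (KFL) framework of Chen, Yi, Liu, and Nallanathan \cite{chen} responds to both constraints by exchanging only class-wise averages of features, called knowledge. Its scheduling design rests on a bound on the optimality gap, \cite[Theorem 1]{chen}. The proof of this bound raises two issues:
1) \emph{Length:} It treats the feature extractor and the predictor separately, bounds the drift of each, and then compares the aggregated knowledge with the knowledge that full participation would have produced.
2) \emph{Validity:} It derives a contraction of the optimality gap from smoothness alone, although a gradient method on a smooth non-convex loss can remain at a non-optimal stationary point.
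This paper addresses both issues.

\subsection{Related Works}
The exchange of class-wise feature averages appeared earlier in FedProto \cite{tan}, whose non-convex analysis bounds gradient norms of the regularized local objective. Recent prototype methods are analyzed through similar one-round estimates \cite{hpro}. The two-block smoothness assumption and the coupling constant $\chi$ used in \cite{chen} appear in the work of Pillutla \emph{et al.} \cite{pillutla}, which also proves stationarity guarantees. These works do not give the bound of \cite{chen}, and we know of no other proof or correction of it.

Linear convergence of the optimality gap is usually derived from the Polyak--\L{}ojasiewicz (PL) inequality \cite{polyak,karimi}, which is also necessary for linear convergence of gradient descent \cite{abbas}. Versions restricted to a trajectory are studied in \cite{chaudhry}. The closest work in method is that of Ajalloeian and Stich \cite[Lemma 2 and Theorem 6]{ajalloeian}, who prove a one-step descent inequality for biased gradients and iterate it under the PL inequality. We adopt their viewpoint, with the knowledge gradient as the bias. Comparing several consecutive steps with the initial gradient through the polarization identity is also a known technique, used for local updates in \cite{wang} and for random reshuffling in \cite{mishchenko}. We claim no novelty for these tools.

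\subsection{Motivations and Contributions}
Our goal was a simpler proof of \cite[Theorem 1]{chen}. Since that statement is false, we do not prove it under its original hypotheses alone. We obtain the following results instead.
\begin{itemize}
\item We prove the inequality of \cite[Theorem 1]{chen}, in a sharper form, under one added condition (Theorem~\ref{thm:main}). The condition holds whenever the unjustified steps of the original proof are valid (Remark~\ref{rem:gap}). The same theorem gives a corrected bound with no added condition.
\item We remove most of the original argument. A single cancellation replaces the blockwise drift estimates (Lemma~\ref{lem:round}), and a sign check replaces the analysis of knowledge aggregation (Lemma~\ref{lem:sign}). The complete proof is in Appendices~\ref{app:round}--\ref{app:main} and uses no result of \cite{chen}.
\item We give an explicit counterexample to the original statement (Proposition~\ref{prop:counter}). We also show that, in the limit of small learning rates and knowledge weight, the added condition at the initial models is necessary up to a factor of two (Proposition~\ref{prop:necessary}).
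\end{itemize}

\subsection{Organization and Notations}
Section~\ref{sec:model} recalls KFL. Section~\ref{sec:analysis} states the claimed bound and our theorem, Section~\ref{sec:counter} shows why a correction is needed, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix. We keep the symbols of \cite{chen} where possible, and references to that paper are to its arXiv version. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices.

\section{System Model and Learning Mechanism}\label{sec:model}
There are $K$ devices, indexed by $k\in\mathcal K$, and $C$ classes, indexed by $c$. Device $k$ holds a set $\mathcal D_{k,c}$ of $D_{k,c}$ samples of class $c$. The totals $D_k=\sum_c D_{k,c}$ and $D_c=\sum_k D_{k,c}$ are positive, and $D=\sum_kD_k$.

\subsection{Loss Functions for Local Training}
The model $\bm w_k=(\bm u_k,\bm v_k)$ of device $k$ consists of a feature extractor $h_k(\cdot\,;\bm u_k)$ followed by a predictor with parameters $\bm v_k$. Its empirical loss is $F_k(\bm w_k)$. For $\bm W=(\bm w_1,\dots,\bm w_K)$, the global loss is
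\begin{equation}
F(\bm W)=\sum\nolimits_{k=1}^K\frac{D_k}{D}F_k(\bm w_k).
\end{equation}
Let $\bm W^*$ minimize $F$, so that each $\bm w_k^*$ minimizes $F_k$. The optimality gap at the start of round $t$ is $\Delta_t=F(\bm W_t)-F(\bm W^*)$. In that round, the server holds a knowledge vector $\bm\Omega_{c,t}$ for each class, which defines the knowledge loss
\begin{equation}\label{eq:know}
L_{k,t}(\bm u)=\frac1{2D_k}\sum\nolimits_{c=1}^C\sum\nolimits_{(\bm x,y)\in\mathcal D_{k,c}}\|h_k(\bm x;\bm u)-\bm\Omega_{c,t}\|^2 .
\end{equation}

\subsection{Knowledge-aided Federated Learning Mechanism}
Fix learning rates $\eta_u,\eta_v>0$, a knowledge weight $\lambda\ge0$, and an integer $\tau\ge1$. Round $t$ has three steps.
\begin{enumerate}
\item \textbf{Device selection}: The server chooses a set $\bm S_t\subseteq\mathcal K$. We put $\alpha_{k,t}=1$ for $k\in\bm S_t$ and $\alpha_{k,t}=0$ otherwise.
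\item \textbf{Local training}: Each device in a set $\mathcal U_t$ starts from $\bm w_{k,t,0}=\bm w_{k,t}$ and computes, for $0\le l<\tau$,
\begin{equation}\label{eq:update}
\begin{aligned}
\bm u_{k,t,l+1}&=\bm u_{k,t,l}-\eta_u\big(\nabla_{\bm u}F_k(\bm w_{k,t,l})+\lambda\nabla L_{k,t}(\bm u_{k,t,l})\big),\\
\bm v_{k,t,l+1}&=\bm v_{k,t,l}-\eta_v\nabla_{\bm v}F_k(\bm w_{k,t,l}).
\end{aligned}
\end{equation}
It then sets $\bm w_{k,t+1}=\bm w_{k,t,\tau}$. The other devices keep their models.
\item \textbf{Knowledge aggregation}: The vector $\bm\Omega_{c,t+1}$ is the mean of $h_k(\bm x;\bm u_{k,t+1})$ over all class-$c$ samples on the devices in $\bm S_t$.
\end{enumerate}
The algorithm in \cite{chen} has $\mathcal U_t=\bm S_t$, whereas its analysis treats every device as training, that is, $\mathcal U_t=\mathcal K$. Our results cover both readings. We compute the initial knowledge from the initial models, and a class with no scheduled sample keeps its previous vector. These conventions matter only in that each $\bm\Omega_{c,t}$ is an average of extractor outputs.

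\section{Convergence Analysis}\label{sec:analysis}
This section first records the assumptions and the bound of \cite{chen}. It then derives the corrected theorem from two lemmas.

\subsection{Assumptions and the Claimed Bound}
\begin{ass}\label{ass:smooth}
Each $F_k$ is continuously differentiable. The gradient $\nabla_{\bm u}F_k$ is $L_u$-Lipschitz in $\bm u$ and $L_{uv}$-Lipschitz in $\bm v$. The gradient $\nabla_{\bm v}F_k$ is $L_v$-Lipschitz in $\bm v$ and $L_{vu}$-Lipschitz in $\bm u$.
\end{ass}
\begin{ass}\label{ass:grad}
At all local iterates, $\|\nabla_{\bm u}F_k\|\le G_1$ and $\|\nabla_{\bm v}F_k\|\le G_2$.
\end{ass}
\begin{ass}\label{ass:feature}
At all local iterates and for all local samples, $\|\nabla_{\bm u}h_k\|\le\vartheta$ and $\|h_k\|\le\varsigma$.
\end{ass}
With $\chi=\max\{L_{uv},L_{vu}\}/\sqrt{L_uL_v}$, the admissible learning rates are
\begin{equation}\label{eq:rates}
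\eta_u\le\frac1{4\tau(1+\chi)L_u},\qquad \eta_v\le\frac1{2\tau(1+\chi)L_v}.
\end{equation}
The constants of \cite{chen} are
\begin{align*}
A_1&=\tau(\tau+1)(2\tau+1)\Big(\eta_u^3G_1^2L_u^2+\tfrac13\eta_v^3G_2^2L_v^2+\big(\tfrac23\eta_uG_1^2+\tfrac12\eta_vG_2^2\big)\eta_u\eta_v\chi^2L_uL_v\Big),\\
A_2&=10\eta_u\lambda^2\tau\vartheta^2\varsigma^2+8\eta_u^2\lambda^2\vartheta^2\varsigma^2\big(3\eta_uL_u^2+2\eta_v\chi^2L_uL_v\big)\tau(\tau+1),\\
A_3&=1+(4L_u^2\eta_u^2+2L_v^2\eta_v^2)(1+\chi)\tau^2-(\eta_uL_u+\eta_vL_v)\tau .
\end{align*}
Write $s_n=\sum_{i=0}^{n-1}A_3^i$, which equals $(1-A_3^n)/(1-A_3)$ when $A_3\ne1$. For $T\ge2$, \cite[Theorem 1]{chen} asserts that Assumptions~\ref{ass:smooth}--\ref{ass:feature} and \eqref{eq:rates} imply
\begin{equation}\label{eq:claim}
\Delta_T\le\mathcal B_T\triangleq A_3^T\Delta_0+s_T(A_1+A_2)+A_2(P_T-Q_T),
\end{equation}
where
\begin{equation*}
P_T=s_{T-1}\frac{CK}{D}\sum_{k=1}^K\sum_{c=1}^C\frac{D_{k,c}^2}{D_c^2D_k}\sum_{j=1}^KD_{j,c}^2,\qquad
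Q_T=\frac{\big(\sum_{t=0}^{T-2}A_3^{T-2-t}\sum_{k=1}^K\alpha_{k,t}D_k\big)^2}{DK(T-1)\max_kD_k}.
\end{equation*}

\subsection{The Corrected Bound}
We measure the gradients at the start of round $t$ by
\begin{equation}
\Gamma_{k,t}=\frac\tau2\Big(\eta_u\|\nabla_{\bm u}F_k(\bm w_{k,t})\|^2+\eta_v\|\nabla_{\bm v}F_k(\bm w_{k,t})\|^2\Big),\qquad
\Gamma_t=\sum_{k\in\mathcal U_t}\frac{D_k}{D}\Gamma_{k,t},
\end{equation}
and we set $A_0=4\eta_u\lambda^2\tau\vartheta^2\varsigma^2$, so that $A_0\le\frac25A_2$. The first lemma describes one round on one device.

\begin{lem}\label{lem:round}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:feature} and \eqref{eq:rates}, every $k\in\mathcal U_t$ satisfies
\begin{equation}\label{eq:round}
F_k(\bm w_{k,t+1})\le F_k(\bm w_{k,t})-\Gamma_{k,t}+A_0 .
\end{equation}
\end{lem}
\begin{proof}
The proof is given in Appendix~\ref{app:round}.
\end{proof}

The error $A_0$ does not depend on which devices supplied the knowledge. The second lemma shows that this uniform error is enough, because the last term of $\mathcal B_T$ is never negative.

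\begin{lem}\label{lem:sign}
Under \eqref{eq:rates}, we have $\frac14\le A_3\le1$. Moreover, $Q_T\le s_{T-1}\le P_T$ for every schedule and every $T\ge2$.
\end{lem}
\begin{proof}
The proof is given in Appendix~\ref{app:sign}.
\end{proof}

Combining the two lemmas gives the main result.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:feature} and \eqref{eq:rates}, for every schedule, every $T\ge2$, and every $\rho\in[0,1]$,
\begin{equation}\label{eq:general}
\Delta_T\le(1-\rho)^T\Delta_0+\sum\nolimits_{t=0}^{T-1}(1-\rho)^{T-1-t}\big(A_0+\rho\Delta_t-\Gamma_t\big).
\end{equation}
If, in addition, the gradient dominance condition
\begin{equation}\label{eq:dominance}
\Gamma_t\ge(1-A_3)\Delta_t,\qquad 0\le t<T,
\end{equation}
holds, then so does \eqref{eq:claim}, in the sharper form
\begin{equation}\label{eq:sharp}
\Delta_T\le A_3^T\Delta_0+s_TA_0\le\mathcal B_T .
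\end{equation}
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

Assumption~\ref{ass:grad} is not used, so \eqref{eq:sharp} holds for any values of $G_1$ and $G_2$ in $\mathcal B_T$. When both learning rates equal their limits in \eqref{eq:rates}, we have $A_3=1$ and \eqref{eq:dominance} is automatic. In general it is a real restriction, which the original proof also needs.

\begin{rem}\label{rem:gap}
The proof in \cite[Appendix C]{chen} applies its one-round estimate to all devices, which requires $\mathcal U_t=\mathcal K$. Up to error terms, it obtains a decrease of the loss by
\begin{equation*}
\Gamma_t'=\sum\nolimits_{k=1}^K\frac{D_k}D\Big(a_u\|\nabla_{\bm u}F_k(\bm w_{k,t})\|^2+a_v\|\nabla_{\bm v}F_k(\bm w_{k,t})\|^2\Big),
\end{equation*}
where $a_u=\frac12\eta_u\tau-2(1+\chi)L_u\eta_u^2\tau^2\ge0$ and $a_v=\frac12\eta_v\tau-(1+\chi)L_v\eta_v^2\tau^2\ge0$. It then replaces $\Gamma_t'$ by $(2L_ua_u+2L_va_v)\Delta_t=(1-A_3)\Delta_t$, citing $\|\nabla_{\bm u}F_k\|^2\le2L_u(F_k-F_k(\bm w_k^*))$ and its analogue for $\bm v$. These inequalities give $\Gamma_t'\le(1-A_3)\Delta_t$, but the replacement requires $\Gamma_t'\ge(1-A_3)\Delta_t$. Since $\Gamma_t\ge\Gamma_t'$ when $\mathcal U_t=\mathcal K$, this requirement implies \eqref{eq:dominance}. Hence Theorem~\ref{thm:main} proves \eqref{eq:claim} in every case in which the original argument is valid.
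\end{rem}

\begin{rem}
Without \eqref{eq:dominance}, taking $\rho=1-A_3$ in \eqref{eq:general} and using Lemma~\ref{lem:sign} gives \eqref{eq:claim} with the term $\sum_{t<T}A_3^{T-1-t}\big((1-A_3)\Delta_t-\Gamma_t\big)$ added on the right. Taking $\rho=0$ gives the stationarity bound $\frac1T\sum_{t<T}\Gamma_t\le\Delta_0/T+A_0$.
\end{rem}

\begin{rem}
Suppose instead that the usual PL inequality $\|\nabla F_k\|^2\ge2\mu(F_k-F_k(\bm w_k^*))$ holds at the points $\bm w_{k,t}$ for some $\mu>0$. Put $\rho=\min\{1,\tau\mu\eta_u,\tau\mu\eta_v\}$. By Lemma~\ref{lem:round}, a round of training takes the gap of a device from $\delta$ to at most $(1-\rho)\delta+A_0$. If device $k$ trains in $N_k$ of the $T$ rounds, it follows that
\begin{equation}
\Delta_T\le\sum\nolimits_{k=1}^K\frac{D_k}D(1-\rho)^{N_k}\big(F_k(\bm w_{k,0})-F_k(\bm w_k^*)\big)+\frac{A_0}\rho .
\end{equation}
This bound holds for every schedule, and it improves as the devices train more often.
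\end{rem}

\section{Counterexample and Necessity of the Added Condition}\label{sec:counter}
This section shows that \eqref{eq:dominance} cannot be omitted. We use the following binary classification task, with any number of devices, all scheduled in every round. Device $k$ holds the two samples $(x,y)=(k,1)$ and $(-k,-1)$. Its feature is $h_k(x;u)=\sin(ux/k)$ and its prediction is $\hat y=h_k(x;u)\sin v$. The hinge loss equals $1-y\hat y$, because $|\hat y|\le1$. Thus
\begin{equation}\label{eq:example}
F_k(u,v)=1-\sin u\sin v,\qquad F(\bm W^*)=0 .
\end{equation}
Assumptions~\ref{ass:smooth}--\ref{ass:feature} hold on the whole parameter space with every constant equal to $1$, and $\chi=1$.

\begin{prop}\label{prop:counter}
In the task \eqref{eq:example}, start every device at $(0,0)$ and take $\tau=1$, $\eta_u=\eta_v=1/16$, and $\lambda=1/10$. Then \eqref{eq:rates} holds, but $\Delta_T>\mathcal B_T$ for every $T\ge3$.
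\end{prop}
\begin{proof}
The proof is given in Appendix~\ref{app:counter}.
\end{proof}

The failure is not confined to stationary initial points. The next result shows that \eqref{eq:claim} itself forces a condition of the form \eqref{eq:dominance}.

\begin{prop}\label{prop:necessary}
Fix a task, $\tau$, $T\ge2$, initial models with $\Delta_0>0$, and a set $\mathcal U_t=\mathcal U$ of training devices. Let $\eta_u$, $\eta_v$, and $\lambda$ be fixed positive multiples of $\varepsilon$, and let Assumptions~\ref{ass:smooth}--\ref{ass:feature} hold with constants independent of $\varepsilon$. If
\begin{equation}
\kappa\triangleq\lim_{\varepsilon\downarrow0}\frac{\Gamma_0}{(1-A_3)\Delta_0}<\frac12,
\end{equation}
then $\Delta_T>\mathcal B_T$ for all sufficiently small $\varepsilon>0$. In the task \eqref{eq:example} with $\eta_u=\eta_v$, this occurs for every non-optimal initialization.
\end{prop}
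\begin{proof}
The proof is given in Appendix~\ref{app:necessary}.
\end{proof}

\begin{rem}
The same non-convex task also has runs that satisfy \eqref{eq:dominance} with $A_3<1$. Take $\tau=1$ and $\eta_u=\eta_v=1/8$, so that $A_3=15/16$. Start all devices at a common point with $u=v\in[\pi/4,\pi/2]$. Each feature then equals the knowledge of its class, and both coordinates follow the map $u\mapsto u+\frac1{16}\sin2u$, which preserves this interval. Hence $\Gamma_t=\frac18\Delta_t\sin^2u_t\ge\Delta_t/16$ in every round.
\end{rem}

\section{Conclusion}\label{sec:conclusion}
The optimality gap bound claimed for KFL does not follow from smoothness and boundedness alone. Under the gradient dominance condition that its original proof needs, it follows from one descent inequality and one sign check, with a smaller error term and without Assumption~\ref{ass:grad}. Without that condition, the descent inequality still gives a stationarity guarantee. Our results concern only the convergence theorem of \cite{chen}, and we make no claim about its experiments or its resource allocation algorithms.

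\appendix
\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}
Put $\bm z=(\bm u/\sqrt{\eta_u},\bm v/\sqrt{\eta_v})$ and $\phi(\bm z)=F_k(\bm u,\bm v)$, so that $\nabla\phi=(\sqrt{\eta_u}\nabla_{\bm u}F_k,\sqrt{\eta_v}\nabla_{\bm v}F_k)$. Let $m=\max\{\eta_uL_u,\eta_vL_v\}$. By Assumption~\ref{ass:smooth}, each block of $\nabla\phi$ is $m$-Lipschitz in its own variable and $\chi m$-Lipschitz in the other. Moving the two blocks of $\bm z$ by distances $a$ and $b$ therefore changes $\nabla\phi$ by at most $m\|(a,b)+\chi(b,a)\|\le(1+\chi)m\|(a,b)\|$. By \eqref{eq:rates}, $\nabla\phi$ is $\frac1{2\tau}$-Lipschitz.

In these variables, \eqref{eq:update} reads
\begin{equation*}
\bm z_{l+1}=\bm z_l-\bm d_l,\qquad \bm d_l=\nabla\phi(\bm z_l)+\bm e_l,\qquad \bm e_l=\big(\sqrt{\eta_u}\,\lambda\nabla L_{k,t}(\bm u_{k,t,l}),\bm 0\big).
\end{equation*}
Each $\bm\Omega_{c,t}$ is an average of features, so $\|\bm\Omega_{c,t}\|\le\varsigma$ by Assumption~\ref{ass:feature}. Differentiating \eqref{eq:know} then gives $\|\nabla L_{k,t}\|\le2\vartheta\varsigma$, and hence $\|\bm e_l\|^2\le A_0/\tau$.

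Let $\bm g=\nabla\phi(\bm z_0)$ and $R=\sum_{l<\tau}\|\bm d_l\|^2$. The Cauchy--Schwarz inequality gives $\|\bm z_l-\bm z_0\|^2\le\tau R$ for $0\le l\le\tau$. Thus, for $l<\tau$,
\begin{equation}\label{eq:drift}
\tfrac12\|\bm d_l-\bm g\|^2\le\|\bm e_l\|^2+\|\nabla\phi(\bm z_l)-\bm g\|^2\le\frac1\tau\Big(A_0+\frac R4\Big).
\end{equation}
Therefore
\begin{align*}
\phi(\bm z_\tau)-\phi(\bm z_0)
&\overset{(a)}\le-\sum\nolimits_{l<\tau}\langle\bm g,\bm d_l\rangle+\frac R4\\
&\overset{(b)}=-\frac\tau2\|\bm g\|^2-\frac R2+\frac12\sum\nolimits_{l<\tau}\|\bm d_l-\bm g\|^2+\frac R4
\;\overset{(c)}\le\;-\frac\tau2\|\bm g\|^2+A_0 .
\end{align*}
Here (a) is the standard bound $\phi(\bm z_\tau)-\phi(\bm z_0)\le\langle\bm g,\bm z_\tau-\bm z_0\rangle+\frac1{4\tau}\|\bm z_\tau-\bm z_0\|^2$ for a $\frac1{2\tau}$-Lipschitz gradient. Step (b) is the identity $2\langle\bm g,\bm d\rangle=\|\bm g\|^2+\|\bm d\|^2-\|\bm d-\bm g\|^2$. Step (c) uses \eqref{eq:drift}, after which the multiples of $R$ cancel. Since $\frac\tau2\|\bm g\|^2=\Gamma_{k,t}$, this is \eqref{eq:round}. \hfill$\square$

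\subsection{Proof of Lemma~\ref{lem:sign}}\label{app:sign}
With $a=\tau\eta_uL_u$ and $b=\tau\eta_vL_v$, we have $1-A_3=a[1-4(1+\chi)a]+b[1-2(1+\chi)b]$. By \eqref{eq:rates}, both brackets lie in $[0,1]$ and $a+b\le\frac34$. Hence $\frac14\le A_3\le1$, and so $s_{T-1}\le T-1$. Since $\sum_k\alpha_{k,t}D_k\le D\le K\max_kD_k$,
\begin{equation*}
Q_T\le s_{T-1}\cdot\frac{s_{T-1}}{T-1}\cdot\frac{D}{K\max_kD_k}\le s_{T-1}.
\end{equation*}
The Cauchy--Schwarz inequality gives $K\sum_jD_{j,c}^2\ge D_c^2$ and $C\sum_cD_{k,c}^2\ge D_k^2$. Applying these in turn,
\begin{equation*}
P_T\ge\frac{s_{T-1}}D\sum\nolimits_k\frac{C\sum_cD_{k,c}^2}{D_k}\ge\frac{s_{T-1}}D\sum\nolimits_kD_k=s_{T-1}.\tag*{$\square$}
\end{equation*}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Multiply \eqref{eq:round} by $D_k/D$ and sum over $k\in\mathcal U_t$. The other models do not move, so
\begin{equation*}
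\Delta_{t+1}\le\Delta_t-\Gamma_t+A_0=(1-\rho)\Delta_t+(A_0+\rho\Delta_t-\Gamma_t).
\end{equation*}
As $1-\rho\ge0$, induction gives \eqref{eq:general}. By Lemma~\ref{lem:sign} we may take $\rho=1-A_3$, and \eqref{eq:dominance} then gives the first inequality in \eqref{eq:sharp}. The second holds because $A_0\le A_1+A_2$ and $P_T\ge Q_T$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
The limits in \eqref{eq:rates} are $1/8$ and $1/4$, so the learning rates are admissible. At the origin, all features and knowledge vectors vanish, and so do $\nabla F_k$ and $\nabla L_{k,t}$. No model ever moves, and $\Delta_T=1$ for all $T$.

On the other side, $A_1=15/4096$, $A_2=33/5120$, and $A_3=59/64$, so $s_n\le64/5$ for all $n$. Here $C=2$, $D_{k,c}=1$, $D_k=2$, $D_c=K$, and $D=2K$, which gives $P_T=s_{T-1}$. Since $Q_T\ge0$, for $T\ge3$ we obtain
\begin{equation*}
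\mathcal B_T\le\Big(\frac{59}{64}\Big)^3+\frac{64}5(A_1+2A_2)<0.784+0.212<1.\tag*{$\square$}
\end{equation*}

\subsection{Proof of Proposition~\ref{prop:necessary}}\label{app:necessary}
A device in $\mathcal U$ takes $T\tau$ steps, each of length $\mathcal O(\varepsilon)$. Its gradient therefore stays within $\mathcal O(\varepsilon)$ of the initial one, while the knowledge term contributes $\mathcal O(\varepsilon^2)$ to each step. Thus
\begin{equation*}
\bm w_{k,T}-\bm w_{k,0}=-T\tau\big(\eta_u\nabla_{\bm u}F_k(\bm w_{k,0}),\,\eta_v\nabla_{\bm v}F_k(\bm w_{k,0})\big)+\mathcal O(\varepsilon^2),
\end{equation*}
and smoothness gives $\Delta_T=\Delta_0-2T\Gamma_0+\mathcal O(\varepsilon^2)$. Next, $A_1$ and $A_2$ are $\mathcal O(\varepsilon^3)$, the quantities $s_T$, $P_T$, and $Q_T$ are bounded, and $1-A_3=\tau(\eta_uL_u+\eta_vL_v)+\mathcal O(\varepsilon^2)$. In particular, the limit $\kappa$ exists, and $\mathcal B_T=\Delta_0-T(1-A_3)\Delta_0+\mathcal O(\varepsilon^2)$. Subtracting,
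\begin{equation*}
\Delta_T-\mathcal B_T=T(1-A_3)\Delta_0\big(1-2\kappa+o(1)\big),
\end{equation*}
which is positive for small $\varepsilon$ when $\kappa<\frac12$.

In the task \eqref{eq:example} with $\eta_u=\eta_v$, we have $\kappa=\sum_k\frac{D_k}D\|\nabla F_k(\bm w_{k,0})\|^2/(4\Delta_0)$. Put $p=\sin u$ and $q=\sin v$. Since $(1-p^2)(1-q^2)\ge0$,
\begin{equation*}
\|\nabla F_k\|^2=p^2+q^2-2p^2q^2\le1-p^2q^2=(2-F_k)F_k .
\end{equation*}
The right side is at most $2F_k$, with strict inequality when $F_k>0$. Hence $\kappa<\frac12$ whenever $\Delta_0>0$. \hfill$\square$

\end{document}
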